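\documentclass[12pt]{article}

\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\phi}{\varphi}
\newcommand{\Dia}{\Diamond}
\newcommand{\eq}{\leftrightarrow}
\newcommand{\imp}{\rightarrow}
\newcommand{\ext}[2]{[\![#1]\!]_{#2}}
\newcommand{\nb}[1]{\lVert #1\rVert}
\newcommand{\Lb}{\mathcal{L}_{\Box}}
\newcommand{\Le}{\mathcal{L}_{\eq}}
\newcommand{\La}{\mathcal{L}_{[\,]}}
\newcommand{\kfv}{\mathcal{K}45}
\newcommand{\kdfv}{\mathcal{KD}45}
\newcommand{\sv}{\mathcal{S}5}
\newcommand{\X}{\mathcal{X}}
\newcommand{\outt}{\mathsf{out}}
\newcommand{\inn}{\mathsf{in}}

\begin{document}

\title{How Long Does a True Lie Last?}
\author{Claude}
\date{Autonomous unpublished manuscript}
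\maketitle

\begin{abstract}
A true lie is a formula that, whenever it is false, becomes true by being announced. If the announcement is repeated it may become false again. For a single introspective agent (the classes $\kfv$, $\kdfv$ and $\sv$) in the logic of believed announcements, we determine the least length of a true lie that is guaranteed to stay true for $k$ announcements and for no more. It is $\Theta(k)$ in the basic modal language, $\Theta(k^{0.694\ldots})$ if the biconditional is primitive, and $\Theta(\log k)$ if announcements may occur inside the formula. The middle exponent is the binary logarithm of the golden ratio, and no choice of truth-functional connectives improves it. The same three rates hold for realizing any prescribed sequence of truth values whose last change comes at the $k$th announcement. In the same setting, deciding whether a formula is a true lie that stays true forever is coNP-complete for announcement-free formulas and coNEXPTIME-complete in general. As a by-product, public announcement logic is exponentially more succinct than epistemic logic already on single-agent $\sv$.
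\end{abstract}

\section{Introduction}

\begin{quote}
{\em
Before leaving for Handan, the minister Pang Cong put a question to the king of Wei. If one man reported a tiger in the market, would the king believe it? The king said that he would not. And if two men reported it? He would begin to wonder. And three? Then he would believe it. There is no tiger in the market, said Pang Cong, yet three men make a tiger.

\hfill (Retold from the {\em Strategies of the Warring States})
}
\end{quote}

In the logic of believed announcements \citep{gg} the listener accepts whatever she is told, true or not. One report of a tiger is enough, and a second adds nothing. Repetition matters only when the report is also about her beliefs, so that what it tells her changes while she listens. We ask how complicated a report must be for its $k$th repetition still to matter.

\citet{adw} call $\phi$ a {\em true lie} if $\neg\phi\imp[\phi]\phi$ is valid, and they study the sequence of values that a formula takes when it is announced again and again. They show that every infinite sequence can occur, both for one agent with an unconstrained accessibility relation and for two agents with consistent beliefs. For one agent with consistent beliefs they characterize the believable true lies. Their main example, $p\vee\Box p$, stays true forever once it has been announced. They ask for a true lie that is sure to be true after two announcements but can be false after the third. \citet{ya} has since classified the valid sequences, and shows in particular that for every $k$ there is a true lie that lasts for exactly $k$ announcements, already for one agent. The stabilization of repeated announcements is studied more generally by \citet{vb}, \citet{mm} and \citet{yb,yc}.

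These results tell us which behaviour is possible. We determine what it costs, in the case of one introspective agent. The obvious lower bound is weak. Each informative announcement excludes a valuation, so a formula with $n$ variables is informative at most $2^n$ times, and a true lie that lasts for exactly $k$ announcements has length $\Omega(\log k)$. We show that this is the right order if announcements may be nested inside the lie. In the basic modal language the right order is $k$. If the biconditional is added to that language as a primitive, it is
\[ k^{\log_2\varrho}, \qquad\text{where } \varrho=\tfrac{1+\sqrt5}{2}. \]
The golden ratio comes from a Gray code, each of whose digits can be computed from earlier digits while skipping the most expensive one. The matching bound for all formulas comes from a convexity argument.

Some of the ideas have a history outside dynamic epistemic logic. Counting changes of value along a chain is the method of \citet{markov} for bounding the number of negations in a circuit, and \citet{morizumi} applied it to formulas. Our linear bound is a modal version of that argument. The contrast between polynomial and exponential behaviour parallels the contrast between trees and acyclic graphs of NP queries that \citet{gottlob} found in connection with Carnap's modal logic. \citet{bks} show that on $\sv$ the biconditional can be eliminated at polynomial cost. Together with our linear bound this would give some polynomial bound in the middle case, but not the exponent. As far as we know, the three tight rates are new.

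Section~\ref{sec.logic} presents the logic. Section~\ref{sec.repeat} introduces the terminology and states all results. In Section~\ref{sec.upper} we bound the number of informative repetitions, and in Section~\ref{sec.clocks} we construct formulas, called clocks, that show how sharp these bounds are. Section~\ref{sec.lies} turns clocks into true lies. Section~\ref{sec.complexity} is about recognizing the true lies that last forever, and Section~\ref{sec.other} about other connectives and about truthful announcements. An appendix proves one numerical inequality.

\section{Believed announcements to one agent} \label{sec.logic}

There is one agent throughout, and there are countably many propositional variables.

\begin{definition}[Languages]
The language $\Lb$ is given by
\[ \phi ::= p \mid \neg\phi \mid (\phi\wedge\phi) \mid \Box\phi . \]
The language $\Le$ extends $\Lb$ with the primitive $(\phi\eq\phi)$. The language $\La$ extends $\Lb$ with the primitive $[\phi]\phi$. The {\em length} $|\phi|$ is the number of nodes in the syntax tree of $\phi$, and $\nb{\phi}$ is the number of occurrences of $\Box$ in it.
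\end{definition}

The language of \citet{adw} is $\La$. The other connectives and $\Dia$ are abbreviations, which are expanded before a formula is measured. So in $\Lb$ and $\La$ a biconditional contains each of its arguments twice. By an {\em announcement-free} formula we mean one built from variables with $\Box$ and arbitrary truth-functional connectives, all taken as primitive.

\begin{definition}[Structures]
A {\em model} $M=(W,R,V)$ consists of a set of worlds, an accessibility relation, and an assignment $V$ of a set of worlds to each variable. It is in $\kfv$ if $R$ is transitive and euclidean, in $\kdfv$ if $R$ is also serial, and in $\sv$ if $R$ is an equivalence relation.
\end{definition}

\begin{definition}[Semantics]
Variables, connectives and $\Box$ are interpreted as usual. Further, $M,s\models[\phi]\psi$ iff $M|\phi,s\models\psi$, where $M|\phi$ is obtained from $M$ by deleting all arrows into worlds where $\phi$ is false.
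\end{definition}

In a $\kfv$ model, $t\in R(s)$ implies $R(t)=R(s)$, and this property survives announcements. Truth at $s$ therefore depends only on the valuation $v$ of $s$ and the set $S$ of valuations of the worlds in $R(s)$. We work with such pairs $(v,S)$, and call them {\em states}. Valuations are always restricted to a finite set of variables that includes those under discussion. The pointed $\kfv$ models yield all states, the $\kdfv$ models yield those with $S\neq\emptyset$, and the $\sv$ models yield those with $v\in S$.

The {\em extension} $\ext{\phi}{S}$ is the set of all valuations $v$, inside $S$ or not, such that $\phi$ is true at $(v,S)$. Writing $S|\phi=S\cap\ext{\phi}{S}$, we have
\[ v\in\ext{\Box\psi}{S} \ \text{ iff } \ S\subseteq\ext{\psi}{S}, \qquad\qquad \ext{[\psi]\chi}{S}=\ext{\chi}{S|\psi}. \]
A formula is {\em global} if its truth at $(v,S)$ never depends on $v$. For a global formula $\theta$, such as $\Box\psi$, we write $S\models\theta$.

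\section{Repeating a lie} \label{sec.repeat}

\subsection{What is the lifetime of a true lie?}

Let the tiger be in exactly one of five streets, and let the propositional formula $s_j$ say that it is in street $j$, for $0\le j\le4$. For $j\le 3$ let
\[ \ell_j=\Box(s_j\vee\dots\vee s_4)\wedge\Dia s_j\wedge\Dia s_{j+1}. \]
This says that $j$ is the first street that the king considers possible, and that he also considers the next one possible. Now consider
\[ \lambda=\neg\Big(\bigvee_{j\le3}(\ell_j\wedge s_j)\ \vee\ (\ell_3\wedge s_0)\Big). \]
Suppose that the tiger is in street $0$ and that the king has no idea where it is. Each of the first four announcements of $\lambda$ excludes one street:
\[
\begin{array}{l|ccccc}
\text{announcements made} & 0&1&2&3&4\\ \hline
\text{streets considered possible} & 01234&1234&234&34&4\\
\text{value of }\lambda & 0&1&1&0&1
\end{array}
\]
The lie becomes true, stays true once more, and is then false again. No other initial state makes it fail sooner. The conjunct $\Dia s_{j+1}$ sees to that: if the king has already excluded the next street, then $\lambda$ is true everywhere and nothing happens any more. We will say that $\lambda$ has lifetime $2$.

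The formula $\lambda$ keeps time by looking at the first street not yet excluded. Our question comes down to how cheaply a formula can keep time.

\subsection{Terminology}

\begin{definition}[Run, duration]
The {\em run} of $\phi$ from $S$ is the sequence $S_0=S$, $S_{t+1}=S_t|\phi$. Its {\em duration} is the least $d$ with $S_{d+1}=S_d$. We write $d_\Box(m)$, $d_\eq(m)$ and $d_{[\,]}(m)$ for the greatest duration of a run of a formula with at most $m$ boxes in $\Lb$, $\Le$ and $\La$, respectively.
\end{definition}

A run of duration $d$ is constant from $S_d$ on, so $d$ is the number of informative announcements. The {\em pattern} of $\phi$ at $(v,S)$ is the sequence of its truth values at $(v,S_0),(v,S_1),\dots$

From now on $\X$ is one of $\kfv$, $\kdfv$ and $\sv$. It constrains only the initial state. Let $\sigma$ be a finite or infinite binary string. Following \citet{adw}, $\phi$ is {\em $\sigma$-satisfiable} on $\X$ if its pattern at some state in $\X$ begins with $\sigma$. It is {\em believable $\sigma$-satisfiable} if, in addition, $\Dia\phi$ is true each time that $\phi$ is announced in realizing $\sigma$. It is {\em $\sigma$-valid} on $\X$ if its pattern begins with $\sigma$ at every state in $\X$ where it begins with the first digit of $\sigma$. The true lies are the $01$-valid formulas.

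\begin{definition}[Lifetime]
A true lie has {\em lifetime} $k\ge1$ on $\X$ if it is $01^k$-valid but not $01^{k+1}$-valid on $\X$. A formula is a {\em permanent true lie} on $\X$ if it is $01^\omega$-valid on $\X$.
\end{definition}

We write $F_1=F_2=1$, $F_3=2,\dots$ for the Fibonacci numbers, $\varrho$ for the golden ratio, and
\[ \alpha=\log_2\varrho=0.6942\ldots, \qquad \beta=1/\alpha=1.4404\ldots \]

\subsection{Overview of results}

We begin with the number of announcements that can be informative.

\begin{proposition}[Duration] \label{prop.duration}
\leavevmode
\begin{enumerate}
\item $d_\Box(m)=m+1$.
\item $d_\eq(m)=\Theta(m^\beta)$. More precisely, every run of an announcement-free formula with $m$ boxes has duration at most $(m+1)^\beta$, and $d_\eq(F_{r+3}-2)\ge2^r$ for all $r\ge1$.
\item $2^{\lfloor m/2\rfloor}\le d_{[\,]}(m)\le\sqrt{m+1}\cdot2^{m/2}$.
\end{enumerate}
\end{proposition}

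\begin{proof}
See Section~\ref{sec.upper} for the upper bounds and Section~\ref{sec.clocks} for the lower bounds.
\end{proof}

For example, $1024$ informative announcements require $1023$ boxes in $\Lb$, whereas $231$ boxes suffice in $\Le$ and $20$ in $\La$. It also follows that a formula of $\Lb$ with $m$ boxes is a permanent true lie as soon as it is $01^{m+1}$-valid.

A long run is a property of a single model. A long lifetime is a property of all models, and the main result is that it is no more expensive, up to a constant factor.

\begin{proposition}[Shortest true lie with a given lifetime] \label{prop.lifetime}
The least length of a true lie with lifetime $k$ on $\X$ is
\[ \Theta(k)\ \text{ in }\Lb, \qquad \Theta(k^\alpha)\ \text{ in }\Le, \qquad \Theta(\log k)\ \text{ in }\La. \]
The lower bounds already hold for the number of boxes. The upper bounds are attained by formulas that have lifetime $k$ on all three classes and are believable in every $\kdfv$ state.
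\end{proposition}

\begin{proof}
See Section~\ref{sec.lifetime}.
\end{proof}

Propositions 7 and 8 of \citet{adw} realize all infinite patterns with one formula. For one introspective agent only finite patterns can be prescribed freely. The price of a pattern then depends only on the time of its last change, up to a constant factor.

\begin{proposition}[Shortest formula with a given pattern] \label{prop.pattern}
For every $k$ there is a formula that is believable $\sigma$-satisfiable on $\sv$ for all $\sigma\in\{0,1\}^{k+1}$ and has length $O(k)$ in $\Lb$, $O(k^\alpha)$ in $\Le$, and $O(\log k)$ in $\La$. Conversely, if the last two digits of $\sigma\in\{0,1\}^{k+1}$ differ, then every formula that is $\sigma$-satisfiable on $\X$ has $\Omega(k)$, $\Omega(k^\alpha)$ and $\Omega(\log k)$ boxes, respectively.
\end{proposition}

\begin{proof}
See Section~\ref{sec.pattern}.
\end{proof}

The characterization of believable true lies in Proposition 11 of \citet{adw} describes a witness that a formula in normal form is {\em not} one. We next ask whether there are short witnesses that a formula is not a permanent true lie.

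\begin{proposition}[Recognizing permanent true lies] \label{prop.complexity}
On each of the classes $\X$:
\begin{enumerate}
\item For fixed $k\ge1$, $01^k$-validity of formulas of $\La$ is coNP-complete.
\item $01^\omega$-validity of formulas of $\Lb$, or of $\Le$, is coNP-complete.
\item $01^\omega$-validity of formulas of $\La$ is coNEXPTIME-complete. It remains hard for inputs that are promised to be true lies.
\end{enumerate}
\end{proposition}

\begin{proof}
See Section~\ref{sec.complexity}.
\end{proof}

As $\mathrm{NP}\neq\mathrm{NEXPTIME}$ \citep{cook}, the permanent true lies of $\La$ have no characterization whose failure can always be certified, and checked, in time polynomial in the length of the formula.

The role of the biconditional is not accidental. \citet{bks} divide sets of connectives into two kinds, and each kind has its own rate.

\begin{proposition}[Other connectives] \label{prop.connectives}
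Consider the announcement-free language over a finite set of connectives that contains $\neg$ and $\wedge$. If each connective is monotone or antitone in each argument, then Propositions~\ref{prop.lifetime} and~\ref{prop.pattern} hold for this language with the rate $k$. Otherwise they hold with the rate $k^\alpha$.
\end{proposition}

\begin{proof}
See Section~\ref{sec.other}.
\end{proof}

The last result concerns single announcements. Public announcement logic is known to be exponentially more succinct than the basic modal language on arbitrary models \citep{lutz,dfhi}, and on $\sv$ with at least four agents \citep{fhik}. We have not found the single-agent $\sv$ case in the literature.

\begin{proposition}[Succinctness] \label{prop.succinct}
For every $r\ge1$ there is a single-agent formula of length $O(r)$, both with believed and with truthful announcements, with the following properties. The least number of boxes in a formula of $\Lb$ equivalent to it on $\sv$ is between $2^{r-1}$ and $2^r$. The least number of boxes in an announcement-free formula equivalent to it on $\sv$ is between $\varrho^{r-2}$ and $F_{r+2}$.
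\end{proposition}

\begin{proof}
See Section~\ref{sec.other}.
\end{proof}

\section{How long can repetition be informative?} \label{sec.upper}

A {\em chain} is a sequence $S_0\supseteq S_1\supseteq\cdots$ of sets of valuations. Every run is a chain, and so is the result of any other sequence of announcements. We bound the number of times that a formula can change along a chain. The link with duration is the following observation.

\begin{lemma} \label{lem.distinct}
In a run of $\phi$ of duration $d$, the extensions $\ext{\phi}{S_0},\dots,\ext{\phi}{S_{d-1}}$ are pairwise distinct.
\end{lemma}

\begin{proof}
If $t<u$ and $\ext{\phi}{S_t}=\ext{\phi}{S_u}$, then $S_u\subseteq S_{t+1}\subseteq\ext{\phi}{S_u}$. Hence $S_{u+1}=S_u$ and $u\ge d$.
\end{proof}

\subsection{The basic language}

Fix a chain. We say that $\psi$ {\em drops} at $t$ if $\ext{\psi}{S_t}\not\subseteq\ext{\psi}{S_{t+1}}$, and that it {\em rises} at $t$ if $\ext{\psi}{S_{t+1}}\not\subseteq\ext{\psi}{S_t}$.

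\begin{lemma} \label{lem.linear}
A formula $\psi\in\Lb$ drops at most $\nb\psi$ times and rises at most $\nb\psi$ times.
\end{lemma}

\begin{proof}
By induction on $\psi$. Variables neither drop nor rise. Negation exchanges drops and rises. When a conjunction drops, one of its conjuncts drops, and likewise for rises.

Suppose that $\Box\psi$ drops at $t$. Then $S_{t+1}\subseteq S_t\subseteq\ext{\psi}{S_t}$ but $S_{t+1}\not\subseteq\ext{\psi}{S_{t+1}}$, so $\psi$ drops at $t$. Thus $\Box\psi$ drops at most $\nb\psi$ times. Since $\Box\psi$ is global, its drops and rises alternate, so it rises at most $\nb\psi+1$ times.
\end{proof}

Consider a run of $\phi\in\Lb$ of duration $d$. For $0\le t\le d-2$ we have $S_{t+1}\subseteq\ext{\phi}{S_t}$ and $S_{t+1}\not\subseteq\ext{\phi}{S_{t+1}}$, so $\phi$ drops at $t$. Therefore $d\le\nb\phi+1$.

\subsection{Arbitrary connectives}

With a biconditional, a single change of a subformula can make a formula both drop and rise, and the preceding argument fails. We count differently.

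Fix a chain again. For a global formula $\theta$, let $c(\theta)$ be the number of $t$ such that $\theta$ has different values in $S_t$ and $S_{t+1}$. An announcement-free formula $\psi$ is a truth function of variables and of its maximal occurrences of subformulas of the form $\Box\chi$. We call these occurrences its {\em components}. The {\em profile} of $\psi$ at time $t$ is the tuple of the values of its components in $S_t$. The profile determines $\ext{\psi}{S_t}$. Let $D(\psi)$ be the number of different profiles along the chain.

\begin{lemma} \label{lem.profile}
Let $\theta_1,\dots,\theta_r$ be the components of $\psi$ that are not constant along the chain, and let $c_i=c(\theta_i)$, in an order such that $c_1\ge\dots\ge c_r\ge1$. Then
\begin{align}
c(\Box\psi)&\le c_1+\dots+c_r+D(\psi), \label{eq.changes}\\
D(\psi)&\le2^j(1+c_{j+1}+\dots+c_r)\qquad(0\le j\le r). \label{eq.profiles}
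\end{align}
\end{lemma}

\begin{proof}
Suppose that $\psi$ has the same profile at times $t<u$ and that $S_t\models\Box\psi$. Then $S_u\subseteq S_t\subseteq\ext{\psi}{S_t}=\ext{\psi}{S_u}$, so $S_u\models\Box\psi$. Among the times with a given profile, $\Box\psi$ can therefore change only once, from false to true. So there are at most $D(\psi)$ steps at which $\Box\psi$ changes and the profile does not. There are at most $c_1+\dots+c_r$ steps at which the profile changes. This proves \eqref{eq.changes}.

The tuple of values of $\theta_1,\dots,\theta_j$ takes at most $2^j$ values. The tuple of values of the other components changes at most $c_{j+1}+\dots+c_r$ times, and so takes at most one more value than that. This proves \eqref{eq.profiles}.
\end{proof}

Inequality \eqref{eq.profiles} says that a formula can have many profiles only if the changes are spread over many components. The cheapest way to spread them is geometrically, and the next lemma makes this precise. It is proved in the appendix.

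\begin{lemma} \label{lem.numerical}
Let $r\ge0$, $c_1\ge\dots\ge c_r\ge1$, and $C=c_1+\dots+c_r$. If $D>0$ satisfies $D\le2^j(1+c_{j+1}+\dots+c_r)$ for $0\le j\le r$, then
\[ (C+1+D)^\alpha\le\varrho+c_1^\alpha+\dots+c_r^\alpha. \]
\end{lemma}

\begin{lemma} \label{lem.golden}
For every announcement-free $\psi$,
\[ c(\Box\psi)\le2\nb{\Box\psi}^\beta \qquad\text{and}\qquad D(\psi)\le(\nb\psi+1)^\beta. \]
\end{lemma}

\begin{proof}
As $2^\alpha=\varrho$, the first inequality says that $c(\Box\psi)^\alpha\le\varrho\nb{\Box\psi}$. We use induction on $\nb\psi$, with the notation of the two preceding lemmas and $D=D(\psi)$. By the induction hypothesis $c_i^\alpha\le\varrho\nb{\theta_i}$. The components are disjoint occurrences, so $\sum_i\nb{\theta_i}\le\nb\psi$. By \eqref{eq.profiles} and Lemma~\ref{lem.numerical},
\[ (C+1+D)^\alpha\le\varrho(\nb\psi+1)=\varrho\nb{\Box\psi}. \]
The first inequality now follows from \eqref{eq.changes}. The case $j=0$ of \eqref{eq.profiles} gives $D\le C+1$. So $\varrho D^\alpha=(2D)^\alpha\le\varrho(\nb\psi+1)$, which is the second inequality.
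\end{proof}

By Lemma~\ref{lem.distinct}, a run of an announcement-free $\phi$ has duration at most $D(\phi)$, and so at most $(\nb\phi+1)^\beta$.

\subsection{Announcements inside the formula}

Let $\phi\in\La$ have $m$ boxes. A box is {\em outer} if it is neither in the scope of another box nor between the brackets of an announcement. Otherwise it is {\em inner}. We record the values that the outer and the inner boxes receive when $\phi$ is evaluated in $S$, as strings $\outt(\phi,S)$ and $\inn(\phi,S)$. For a variable both strings are empty. For a connective we concatenate the strings of the arguments. The remaining clauses are
\[
\begin{array}{ll}
\outt(\Box\psi,S)=\text{the value of $\Box\psi$ in $S$},\quad & \inn(\Box\psi,S)=\inn(\psi,S)\,\outt(\psi,S),\\[3pt]
\outt([\psi]\chi,S)=\outt(\chi,S|\psi), & \inn([\psi]\chi,S)=\inn(\psi,S)\,\outt(\psi,S)\,\inn(\chi,S|\psi).
\end{array}
\]
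An immediate induction shows that $\outt(\phi,S)$ determines $\ext{\phi}{S}$.

We claim that if $S'\subseteq S$ and $\inn(\phi,S')=\inn(\phi,S)$, then $\outt(\phi,S)\le\outt(\phi,S')$ in every coordinate. This is again by induction, and variables and connectives are clear. In both remaining cases the assumption gives $\ext{\psi}{S'}=\ext{\psi}{S}$. For $\Box\psi$ it follows that truth in $S$ implies truth in $S'$. For $[\psi]\chi$ it follows that $S'|\psi\subseteq S|\psi$, and we apply the induction hypothesis to $\chi$.

Let $o$ be the number of outer boxes. By the claim, along a chain each of the $2^{m-o}$ inner strings occurs together with at most $o+1$ outer strings. Hence $\phi$ has at most
\[ \min\{2^o,\ (o+1)2^{m-o}\}\le\sqrt{(m+1)2^m} \]
extensions along the chain. By Lemma~\ref{lem.distinct} this bounds the duration. All upper bounds of Proposition~\ref{prop.duration} are now proved.

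\section{Three clocks} \label{sec.clocks}

Let $r\ge1$ and $N=2^r$. We read the values of variables $x_1,\dots,x_r$ in a valuation $v$ as the binary digits of a number $x(v)<N$, most significant digit first. This number is the {\em stamp} of $v$. For non-empty $S$, $\min S$ is the least stamp in $S$. We will use valuations $v_0,\dots,v_{N-1}$ with $x(v_t)=t$, and the sets
\[ U_t=\{v_t,\dots,v_{N-1}\}. \]
When we introduce a new variable we say in which $v_t$ it is true.

\subsection{Long runs}

\paragraph{The basic language.}
Take the formula
\[ p_0\wedge\bigwedge_{i=1}^m(\Box p_{i-1}\imp p_i) \]
and valuations $u_0,\dots,u_{m+1}$, where $p_i$ is true in $u_j$ iff $i<j$. In the set $\{u_t,\dots,u_{m+1}\}$ with $t\le m$, the formula has the same extension as $p_0\wedge\dots\wedge p_t$. Announcing it removes just $u_t$. So $d_\Box(m)\ge m+1$.

\paragraph{The biconditional.}
Recall that the reflected Gray code lists all $2^j$ binary words of length $j$ in such a way that the $i$th coordinate changes $2^{i-1}$ times.

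\begin{lemma} \label{lem.fibonacci}
Let $f:\{0,\dots,N-1\}\to\{0,1\}$ change its value at most $2^j$ times. There is a global formula $\theta\in\Le$ in new variables, with at most $F_{j+2}$ boxes and of length $O(F_{j+2})$, and there is a choice of values for these variables in $v_0,\dots,v_{N-1}$, such that for every non-empty $S\subseteq U_0$,
\[ S\models\theta\quad\text{iff}\quad f(\min S)=1. \]
\end{lemma}

\begin{proof}
We say that such a $\theta$ {\em represents} $f$, and use induction on $j$.

Let $j=0$. If $f$ is non-decreasing, it is represented by $\Box q$, where $q$ is true in $v_t$ iff $f(t)=1$. Otherwise we represent $1-f$ in this way and add a negation.

Now let $f$ change at most $2^{j+1}$ times. Let $h$ agree with $f$ up to and including the first change of $f$, and be constant afterwards. (If $f$ is constant, $h=f$.) Let $g=f\oplus h$. Then $g(0)=0$, and $g$ changes at most $2^{j+1}-1$ times. At most $2^j-1$ of these changes are from $1$ to $0$. So we can divide $\{0,\dots,N-1\}$ into at most $2^j$ intervals on each of which $g$ is non-decreasing.

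Label these intervals, in order, with consecutive words of the Gray code of length $j$. Let $\gamma_i(t)$ be the $i$th coordinate of the label of the interval containing $t$. The function $\gamma_i$ changes at most $2^{i-1}$ times, so it is represented by some $\theta_i$ with at most $F_{i+1}$ boxes. Take new variables $q_1,\dots,q_j,q$ whose values in $v_t$ are $\gamma_1(t),\dots,\gamma_j(t),g(t)$, and let
\[ \theta_g=\Box\Big(\bigwedge_{i=1}^j(q_i\eq\theta_i)\imp q\Big). \]
In a non-empty $S\subseteq U_0$, the antecedent holds exactly for the valuations whose stamp is in the same interval as $\min S$. On that interval $g$ is non-decreasing. So $q$ is true in all these valuations iff $g(\min S)=1$, that is, $\theta_g$ represents $g$.

Finally, $h$ is represented by some $\theta_h$ with one box, and so $\neg(\theta_g\eq\theta_h)$ represents $f$. Its number of boxes is at most
\[ 2+F_2+\dots+F_{j+1}=F_{j+3}. \]
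Each use of the construction contributes a box of its own and a bounded number of other symbols, if we charge the symbols around $\theta_i$ to the use that produced $\theta_i$. So the length is linear in the number of boxes.
\end{proof}

To obtain a long run, let the values of $q_1,\dots,q_r$ in $v_0,\dots,v_{N-1}$ run through the Gray code of length $r$. Let $\theta_i$ represent its $i$th coordinate. In $U_t$ the formula
\[ \neg\bigwedge_{i=1}^r(q_i\eq\theta_i) \]
is false for $v_t$ and true for the other members. Its run from $U_0$ therefore has duration $2^r$, and it has at most $F_2+\dots+F_{r+1}=F_{r+3}-2$ boxes. Since $F_{r+3}=\Theta(\varrho^r)$ and $d_\eq$ is non-decreasing, $d_\eq(m)=\Omega(m^\beta)$.

\paragraph{Announcements.}
Here we can find the least stamp digit by digit, as in the binary search familiar from \citet{krentel}. Let
\[ \mu_i=x_i\imp\Box x_i, \]
and write $[\bar\mu]$ for $[\mu_1]\cdots[\mu_r]$. Announcing $\mu_i$ retains just the valuations where $x_i$ is false if there are any, and retains all valuations otherwise. So for non-empty $S$, the announcements $[\bar\mu]$ retain exactly the valuations with stamp $\min S$. After them, the value of $\Box x_i$ is the $i$th digit of $\min S$. The formula
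\[ [\bar\mu]\bigvee_{i=1}^r(x_i\wedge\neg\Box x_i) \]
is thus true at $(v,S)$ iff $x(v)$ has a $1$ in some place where $\min S$ has a $0$. In $U_t$ this holds for all members except $v_t$. The run from $U_0$ has duration $2^r$, and the formula has $2r$ boxes.

This completes the proof of Proposition~\ref{prop.duration}.

\subsection{Reading the time}

Given global formulas $y_1,\dots,y_r$, let $y(S)$ be the number whose binary digits are their values in $S$. We call them a {\em clock} if $y(U_t)=t$ for all $t<N$. Nothing is required of the reading in other sets. A formula {\em expresses} a condition on $x$ and $y$ if it is true at exactly those states $(v,S)$ for which the numbers $x(v)$ and $y(S)$ satisfy the condition.

\begin{lemma} \label{lem.clock}
In each of the three languages there is a clock for which the conditions
\[ x=y,\qquad x\ge y,\qquad x=y+1,\qquad x=c,\qquad y=c\qquad(c<N) \]
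are expressed by formulas of length $O(N)$ in $\Lb$, $O(N^\alpha)$ in $\Le$, and $O(\log N)$ in $\La$.
\end{lemma}

\begin{proof}
Each condition is a combination of the $x_i$ and $y_i$ by $\neg$ and $\wedge$, of length $O(r)$, in which each $y_i$ occurs a bounded number of times. This is clear for $x=y$, $x=c$ and $y=c$. The condition $x\ge y$ is $B_1$, where $B_{r+1}=\top$ and
\[ B_i=(x_i\wedge\neg y_i)\vee((x_i\vee\neg y_i)\wedge B_{i+1}). \]
The condition $x=y+1$ is the expansion of
\[ \neg(x_r\eq y_r)\ \wedge\ \bigwedge_{i<r}\big(\neg(x_i\eq y_i)\eq(y_{i+1}\wedge\neg x_{i+1})\big)\ \wedge\ \neg(y_1\wedge\neg x_1). \]
For the first two languages it therefore suffices to bound $\sum_i|y_i|$.

In $\Lb$, let $p_j$ be true in $v_j$ only. Then $U_t\models\Dia p_b\wedge\neg\Dia p_{a-1}$ iff $a\le t\le b$. The $i$th digit of $t$ is $1$ on $2^{i-1}$ intervals, none containing $0$. So we can take $|y_i|=O(2^i)$, and the sum is $O(N)$.

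In $\Le$, note that the $i$th digit changes fewer than $2^i$ times. Lemma~\ref{lem.fibonacci} gives $|y_i|=O(\varrho^i)$, and the sum is $O(\varrho^r)=O(N^\alpha)$.

In $\La$, let $y_i=[\bar\mu]\Box x_i$. Believed announcements commute with the connectives and do not affect variables. Hence a propositional combination $B(x_1,\dots,x_r,y_1,\dots,y_r)$ is equivalent to $[\bar\mu]B(x_1,\dots,x_r,\Box x_1,\dots,\Box x_r)$. For the five conditions this has length $O(r)$.
\end{proof}

From now on we write the conditions of Lemma~\ref{lem.clock} for the formulas that express them.

\section{Lies that keep time} \label{sec.lies}

\subsection{A given lifetime} \label{sec.lifetime}

A true lie has to behave well in all states, including those where the clock is wrong or about to jump. We therefore let the lie check its own clock. Let
\[ G_0=\Box(x\ge y)\wedge\Dia(x=y)\wedge\Dia(x=y+1). \]
Then $S\models G_0$ iff $y(S)=\min S$ and the next stamp also occurs in $S$. A {\em guard} is a global formula that implies $G_0$. For a guard $G$ and $2\le K<N$, let
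\[ \lambda(G,K)=\neg\big(G\wedge(x=y\vee(x=0\wedge y=K))\big). \]

\begin{lemma} \label{lem.guard}
Let $\lambda=\lambda(G,K)$, and let $S_0,S_1,\dots$ be any run of $\lambda$.
\begin{enumerate}
\item If $S_t\not\models G$, then $\lambda$ is true at $(v,S_t)$ for all $v$, and $S_{t+1}=S_t$. If $S_t\models G$, then $S_{t+1}$ is $S_t$ without the valuations of least stamp, and $\min S_{t+1}=\min S_t+1$. In particular, $\Dia\lambda$ is valid on $\kdfv$.
\item If $\lambda$ is false at $(v,S_0)$ and at $(v,S_t)$, where $t\ge1$, then $t=K$. Moreover, $S_i\models G$ and $y(S_i)=i$ for all $i\le K$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The first statement is clear. If $S_t\models G$, then $y(S_t)=\min S_t$. The disjunct $x=0\wedge y=K$ then holds for no member of $S_t$, so the announcement removes exactly the valuations with stamp $\min S_t$. Those with the next stamp remain, and by the guard there is one.

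(2) Both $S_0$ and $S_t$ satisfy $G$. So do the sets in between, because by (1) the run is constant from the first failure of $G$ on. Let $j=y(S_0)$. By (1), $y(S_i)=j+i$ for all $i\le t$.

As $\lambda$ is false at $(v,S_0)$, either $x(v)=j$, or $x(v)=0$ and $j=K$. In both cases $x(v)<j+t=y(S_t)$. As $\lambda$ is false at $(v,S_t)$, we must then have $x(v)=0$ and $j+t=K$. This excludes $j=K$. Hence $j=x(v)=0$ and $t=K$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop.lifetime}]
Given $k\ge1$, let $N$ be the least power of two with $N\ge k+3$. Take the clock of Lemma~\ref{lem.clock} in the language concerned, and let $\lambda=\lambda(G_0,k+1)$. As $N=O(k)$, its length is as required.

By Lemma~\ref{lem.guard}, $\lambda$ is $01^k$-valid on $\kfv$, and hence on the smaller classes, and it is believable in every $\kdfv$ state. We have $U_t\models G_0$ for $t\le N-2$, so the run from $U_0$ begins with $U_0,U_1,\dots,U_{k+1}$. The formula $\lambda$ is false at the $\sv$ state $(v_0,U_0)$ and again at $(v_0,U_{k+1})$. So it is not $01^{k+1}$-valid on any of the three classes.

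Conversely, let $\phi$ have lifetime $k$ on $\X$, and let $m=\nb\phi$. At some state its pattern begins with $01^k0$. In the run from that state $S_{k+1}\neq S_k$, so the duration is at least $k+1$. By Proposition~\ref{prop.duration},
\[ m\ge k,\qquad m\ge(k+1)^\alpha-1,\qquad m\ge\log_2(k+1) \]
in $\Lb$, in any announcement-free language, and in $\La$, respectively.
\end{proof}

\subsection{A given pattern} \label{sec.pattern}

As in the construction of \citet{adw}, the pattern is stored in the values of one variable and is read off one digit at a time.

\begin{proof}[Proof of Proposition~\ref{prop.pattern}]
Let $N$ be the least power of two with $N\ge k+2$, and take the clock of Lemma~\ref{lem.clock}. With new variables $e$ and $q$, let
\[ \pi=\big(e\wedge\Dia(x=y\wedge q)\big)\vee\big(\neg e\wedge\neg(x=y)\big). \]
This formula has the required length. Given $\sigma=\sigma_1\dots\sigma_{k+1}$, make $q$ true in $v_t$ iff $t\le k$ and $\sigma_{t+1}=1$, and make $e$ false in all $v_t$. Let $w$ be as $v_{N-1}$, except that $e$ is true. Consider the run of $\pi$ from the $\sv$ state $(w,U_0\cup\{w\})$.

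The clock does not contain $e$, so for $t<N$ it reads $t$ both in $U_t$ and in $U_t\cup\{w\}$. By induction, $S_t$ is one of these two sets for all $t\le k+1$. For $t\le k$ the only member of $S_t$ with stamp $t$ is $v_t$. So $\pi$ is true at $(w,S_t)$ iff $\sigma_{t+1}=1$. It is also true at $(v_{N-1},S_t)$, so that $S_t\models\Dia\pi$.

Conversely, if the pattern of $\phi$ begins with a string of length $k+1$ whose last two digits differ, then $S_k\ne S_{k-1}$. The duration is at least $k$, and Proposition~\ref{prop.duration} gives the lower bounds.
\end{proof}

\section{Recognizing permanent true lies} \label{sec.complexity}

In this section we prove Proposition~\ref{prop.complexity}.

\subsection{Upper bounds}

We select witnesses for the boxes, much as in the proof by \citet{lutz} that satisfiability in single-agent public announcement logic is in NP.

\begin{lemma} \label{lem.select}
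For every formula $\phi$ and every $S$ there is a set $Z(\phi,S)$ of at most $\nb\phi$ valuations such that $\ext{\phi}{S\cap Z}=\ext{\phi}{S}$ whenever $Z\supseteq Z(\phi,S)$.
\end{lemma}

\begin{proof}
By induction on $\phi$. For a variable take the empty set, and for a connective the union of the sets for its arguments. For $\Box\psi$ take $Z(\psi,S)$, together with one member of $S\setminus\ext{\psi}{S}$ if there is one. For $[\psi]\chi$ take $Z(\psi,S)\cup Z(\chi,S|\psi)$. In this last case $(S\cap Z)|\psi=(S|\psi)\cap Z$ by the induction hypothesis for $\psi$, and we conclude by the hypothesis for $\chi$.
\end{proof}

Suppose that $\phi$ has $m$ boxes and is false at $(v,S_0)$ and at $(v,S_t)$, where $t\ge1$ and $(v,S_0)$ is in $\X$. Let $Z$ consist of $v$, one member of $S_0$ if there is one, and the members of $Z(\phi,S_i)$ for $i\le t$. Then $(v,S_0\cap Z)$ is in $\X$. By Lemma~\ref{lem.select} the run from $S_0\cap Z$ begins with the sets $S_i\cap Z$ for $i\le t$, and $\phi$ has the same extensions in them as before. So there is a counterexample with at most $(t+1)m+2$ valuations. It can be guessed and checked in time polynomial in $t$ and $|\phi|$, since computing an extension within $Z$ takes one recursive call for each occurrence of a subformula.

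For $01^k$-validity we have $t\le k$. For $01^\omega$-validity we may assume that $t$ is at most the duration of the run. By Proposition~\ref{prop.duration} this is polynomial in $m$ for announcement-free formulas, and at most $2^m$ in $\La$. This gives the three upper bounds.

A propositional formula is $01^k$-valid, or $01^\omega$-valid, iff it is a tautology. This gives coNP-hardness in items (1) and (2).

\subsection{A lie that checks a tiling}

The following problem is NEXPTIME-complete \citep{veb}. We are given a finite set $\mathsf T$ of tiles, relations $\mathsf H,\mathsf V\subseteq\mathsf T\times\mathsf T$, a tile $\mathsf t_0$, and a number $n\ge1$ in unary. We ask whether there is a map $\tau:\{0,\dots,2^n-1\}^2\to\mathsf T$ with $\tau(0,0)=\mathsf t_0$ such that $(\tau(i,j),\tau(i+1,j))\in\mathsf H$ and $(\tau(i,j),\tau(i,j+1))\in\mathsf V$ wherever these are defined.

Let $K=4^n$ and $r=2n+1$. We identify the cell $(i,j)$ with the stamp $i+2^nj$. The cells are then the stamps below $K$, and the right and upper neighbours of a cell are greater than it. Take new variables $z_1,\dots,z_s$ and a map from $\{0,1\}^s$ onto $\mathsf T$, with $s\ge1$ as small as possible. Every valuation now carries a tile.

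We use the clock $y_i=[\bar\mu]\Box x_i$, and continue the search through the $z_i$:
\[ y'_i=[\bar\mu][z_1\imp\Box z_1]\cdots[z_s\imp\Box z_s]\Box z_i\qquad(1\le i\le s). \]
In a non-empty $S$, the valuations that survive all these announcements have least stamp and agree on $z_1,\dots,z_s$. So the values of $y'_1,\dots,y'_s$ encode a tile that is carried by some valuation with stamp $\min S$. We call it the {\em current tile}.

Let $\kappa$ be a propositional combination of the $x_i$, $z_i$, $y_i$ and $y'_i$ that says:
\begin{itemize}
\item if $y=0$, then the current tile is $\mathsf t_0$;
\item if $x$ and $y$ are cells and $x$ is the right neighbour of $y$, then the current tile is $\mathsf H$-related to the tile encoded by $z$;
\item if $x$ and $y$ are cells and $x$ is the upper neighbour of $y$, then the current tile is $\mathsf V$-related to the tile encoded by $z$.
\end{itemize}
Being a neighbour amounts to successor in one coordinate and equality in the other, and the pairs of tiles can be listed. So $\kappa$ can be written in polynomial time, and so can
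\[ \lambda=\lambda(G_0\wedge\Box\kappa,\ K). \]
By Lemma~\ref{lem.guard}, $\lambda$ is a true lie. We show that it is permanent on $\X$ iff there is no tiling.

Suppose that $\lambda$ is not permanent. By Lemma~\ref{lem.guard} it has a run in which $S_t\models G_0\wedge\Box\kappa$ and $y(S_t)=t$ for all $t\le K$. Put the current tile of $S_t$ on cell $t$. The origin then receives $\mathsf t_0$. Let $u$ be the right or upper neighbour of $t$. Some valuation in $S_u$ has stamp $u$ and carries the tile that we put on $u$. Since $u>t$, that valuation belongs to $S_t$, and $S_t\models\Box\kappa$ shows that the two tiles match. So we have a tiling.

Conversely, let $\tau$ be a tiling. For $t<K$ let $v_t$ carry the tile that $\tau$ puts on $t$, and let the other $v_t$ carry any tile. Then $U_t\models G_0\wedge\Box\kappa$ for all $t\le K$, so the run from $U_0$ passes through $U_K$ at time $K$. The formula $\lambda$ is false at the $\sv$ state $(v_0,U_0)$ and at $(v_0,U_K)$. Hence it is not permanent on any of the three classes. This completes the proof of Proposition~\ref{prop.complexity}.

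\section{Other connectives and truthful announcements} \label{sec.other}

\begin{proof}[Proof of Proposition~\ref{prop.connectives}]
Suppose that every connective is monotone or antitone in each argument. When a compound formula drops, either a monotone argument drops or an antitone argument rises, and dually when it rises. So Lemma~\ref{lem.linear} still holds, and with it the linear lower bounds. The upper bounds are those for $\Lb$.

Otherwise some connective $f$ is neither monotone nor antitone in some argument, say the last. There are then tuples $a$ and $b$ of truth values such that $f(a,\cdot)$ is the identity and $f(b,\cdot)$ is negation. Put $\chi$ in the last place of $f$. In the $i$th place put $\xi$, $\neg\xi$, $\top$ or $\bot$, according as $(a_i,b_i)$ is $(1,0)$, $(0,1)$, $(1,1)$ or $(0,0)$. The result is equivalent to $\xi\eq\chi$. It contains $\chi$ once and $\xi$ a bounded number of times.

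Our formulas in $\Le$ need primitive biconditionals only in Lemma~\ref{lem.fibonacci}. There, one argument is always a variable or the formula $\theta_h$, and so has bounded length. We can therefore replace all these biconditionals at the cost of a constant factor. The lower bounds were proved for arbitrary connectives.
\end{proof}

For the last result, write $[!\phi]\psi$ for the truthful announcement of \citet{plaza}. This formula is true at an $\sv$ state $(v,S)$ iff $v\notin S|\phi$ or $\psi$ is true at $(v,S|\phi)$.

\begin{proof}[Proof of Proposition~\ref{prop.succinct}]
The formulas
\[ [\bar\mu]\Box x_r\qquad\text{and}\qquad\Box[!\mu_1]\cdots[!\mu_r]x_r \]
have length $O(r)$. Each is true at an $\sv$ state $(v,S)$ iff $\min S$ is odd. Along the $\sv$ states $(v_{N-1},U_t)$, for $0\le t<N$, this value changes $2^r-1$ times.

Let $\psi$ be an equivalent formula with $m$ boxes. If $\psi\in\Lb$, each change is a drop or a rise. Lemma~\ref{lem.linear} gives $2m\ge2^r-1$, so $m\ge2^{r-1}$. If $\psi$ is announcement-free, each change is accompanied by a change of one of its components $\theta_i$. Lemma~\ref{lem.golden} gives
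\[ 2^{r-1}\le2^r-1\le\sum_i2\nb{\theta_i}^\beta\le2m^\beta, \]
so $m\ge\varrho^{r-2}$.

In the other direction, $\bigvee_{t\text{ odd}}(\Dia(x=t)\wedge\Box(x\ge t))$ is an equivalent formula of $\Lb$ with $2^r$ boxes. For $\Le$, apply Lemma~\ref{lem.fibonacci} to $f(t)=t\bmod2$. Then replace each new variable by a propositional formula in $x_1,\dots,x_r$ that is true for the same stamps. The result is equivalent on $\sv$ and has at most $F_{r+2}$ boxes.
\end{proof}

\section{Conclusions}

For one introspective agent, the time for which repetition can matter is governed by the number of boxes in what is repeated. It grows linearly in the basic language, as the power $1.44\ldots$ with the biconditional, and exponentially with nested announcements. In each case a true lie can use this time in full, up to a constant factor in its length, before it becomes false again. With nested announcements it can spend the time on an exponentially long computation, which is why permanence is then so hard to recognize. The restriction to one agent cannot simply be dropped: the unstable formula of \citet{adw} for two agents has a run that never stabilizes.

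Two questions remain. The bounds on $d_{[\,]}(m)$ differ by a factor of order $\sqrt m$, and we do not know its exact order. Also, our shortest lies in $\Le$ use a number of variables proportional to their length. The substitution in the last proof reduces this to $O(\log k)$ variables without adding boxes, but it adds other symbols. We do not know whether length $O(k^\alpha)$ can be achieved with so few variables.

\begin{thebibliography}{99}

\bibitem[{\AA}gotnes et~al.(2018)]{adw}
T.~{\AA}gotnes, H.~van Ditmarsch, and Y.~Wang.
True lies.
{\em Synthese}, 195:4581--4615, 2018. arXiv:1606.08333.

\bibitem[Berkholz et~al.(2024)]{bks}
C.~Berkholz, D.~Kuske, and C.~Schwarz.
Boolean basis, formula size, and number of modal operators.
arXiv:2408.11651, 2024.

\bibitem[Cook(1973)]{cook}
S.~A. Cook.
A hierarchy for nondeterministic time complexity.
{\em Journal of Computer and System Sciences}, 7:343--353, 1973.

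\bibitem[French et~al.(2013)]{fhik}
T.~French, W.~van der Hoek, P.~Iliev, and B.~Kooi.
On the succinctness of some modal logics.
{\em Artificial Intelligence}, 197:56--85, 2013.

\bibitem[Gerbrandy and Groeneveld(1997)]{gg}
J.~Gerbrandy and W.~Groeneveld.
Reasoning about information change.
{\em Journal of Logic, Language and Information}, 6:147--169, 1997.

\bibitem[Gottlob(1995)]{gottlob}
G.~Gottlob.
NP trees and Carnap's modal logic.
{\em Journal of the ACM}, 42:421--457, 1995.

\bibitem[Krentel(1988)]{krentel}
M.~W. Krentel.
The complexity of optimization problems.
{\em Journal of Computer and System Sciences}, 36:490--509, 1988.

\bibitem[Lutz(2006)]{lutz}
C.~Lutz.
Complexity and succinctness of public announcement logic.
In {\em Proceedings of AAMAS 2006}, pages 137--143, 2006.

\bibitem[Markov(1958)]{markov}
A.~A. Markov.
On the inversion complexity of a system of functions.
{\em Journal of the ACM}, 5:331--334, 1958.

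\bibitem[Miller and Moss(2005)]{mm}
J.~S. Miller and L.~S. Moss.
The undecidability of iterated modal relativization.
{\em Studia Logica}, 79:373--407, 2005.

\bibitem[Morizumi(2009)]{morizumi}
H.~Morizumi.
Limiting negations in formulas.
In {\em Proceedings of ICALP 2009}, LNCS 5555, pages 701--712, 2009.

\bibitem[Plaza(1989)]{plaza}
J.~A. Plaza.
Logics of public communications.
In {\em Proceedings of the 4th ISMIS}, pages 201--216, 1989.

\bibitem[van Benthem(2007)]{vb}
J.~van Benthem.
Rational dynamics and epistemic logic in games.
{\em International Game Theory Review}, 9:13--45, 2007.

\bibitem[van Ditmarsch et~al.(2014)]{dfhi}
H.~van Ditmarsch, J.~Fan, W.~van der Hoek, and P.~Iliev.
Some exponential lower bounds on formula-size in modal logic.
In {\em Advances in Modal Logic 10}, pages 139--157, 2014.

\bibitem[van Emde Boas(1997)]{veb}
P.~van Emde Boas.
The convenience of tilings.
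In {\em Complexity, Logic, and Recursion Theory}, pages 331--363. Marcel Dekker, 1997.

\bibitem[Yamada(2026a)]{ya}
E.~Yamada.
Classification of $\sigma$-validity in iterated announcements.
arXiv:2607.04685, 2026.

\bibitem[Yamada(2026b)]{yb}
E.~Yamada.
Properties of public announcements as operators: commutativity, monotonicity, idempotence, fixed points, and stabilization.
arXiv:2611.11911, 2026.

\bibitem[Yamada(2026c)]{yc}
E.~Yamada.
Stabilization and convergence of models, truth, and knowledge under iterated public announcements.
arXiv:2612.41772, 2026.

\end{thebibliography}

\section*{Appendix: Where the golden ratio comes from}

We prove Lemma~\ref{lem.numerical}. We use $0<\alpha<1$ and $2^\alpha=\varrho$, and the following consequences of $\varrho^2=\varrho+1$:
\[ \sum_{i\ge1}\varrho^{-i}=\varrho,\qquad\sum_{i\ge2}\varrho^{-i}=1,\qquad\varrho-\varrho^{-1}=1. \]

Extend $c_1,\dots,c_r$ to an infinite non-increasing sequence by putting $a_i=c_i$ for $i\le r$ and $a_{r+i}=2^{-i}$ for $i\ge1$. Then
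\[ \sum_{i\ge1}a_i^\alpha=\varrho+c_1^\alpha+\dots+c_r^\alpha. \]
Let $A_j=\sum_{i>j}a_i$, so that $A_0=C+1$. We have $A_j\ge D2^{-j}$ for all $j\ge0$. For $j\le r$ this is the hypothesis. For $j>r$ it holds because $A_j=2^{r-j}$ and, by the hypothesis for $j=r$, $D\le2^r$.

We compare $(a_i)$ with the sequence that has the same sum and the smallest tails allowed:
\[ b_1=A_0-D/2,\qquad b_i=D2^{-i}\quad(i\ge2). \]
Note that $b_1\ge D/2$. For $j\ge1$, the number $E_j=\sum_{i\le j}(b_i-a_i)$ equals $A_j-D2^{-j}$, so $0\le E_j\le A_j$.

The next step is the usual proof of Karamata's inequality. The numbers $w_i=\alpha a_i^{\alpha-1}$ are non-decreasing in $i$. By concavity of $t\mapsto t^\alpha$ and summation by parts,
\[ \sum_{i\le n}(b_i^\alpha-a_i^\alpha)\ \le\ \sum_{i\le n}w_i(b_i-a_i)\ =\ \sum_{j<n}(w_j-w_{j+1})E_j+w_nE_n\ \le\ w_nA_n. \]
For $n>r$ we have $A_n=a_n$, so $w_nA_n=\alpha a_n^\alpha$, which tends to $0$. Therefore
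\[ \sum_{i\ge1}a_i^\alpha\ \ge\ \sum_{i\ge1}b_i^\alpha\ =\ b_1^\alpha+D^\alpha\sum_{i\ge2}\varrho^{-i}\ =\ b_1^\alpha+D^\alpha. \]

Finally, the function $b\mapsto(b+3D/2)^\alpha-b^\alpha$ is decreasing, and $b_1\ge D/2$. Hence
\[ (b_1+3D/2)^\alpha-b_1^\alpha\ \le\ (2D)^\alpha-(D/2)^\alpha\ =\ (\varrho-\varrho^{-1})D^\alpha\ =\ D^\alpha. \]
Since $b_1+3D/2=C+1+D$, we obtain $(C+1+D)^\alpha\le b_1^\alpha+D^\alpha\le\varrho+c_1^\alpha+\dots+c_r^\alpha$. \qed

\end{document}
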